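# Mask Annealing Is Optimal: The Accuracy–Efficiency Trade-off and Scaling Law of Semi-Structured Sparsity with Gaussian Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering accuracy under $N{:}M$ sparsity is expensive. Experiments suggest that annealing a soft mask can replace most of the retraining, and that a sparse model behaves like a dense model smaller by a constant factor. We prove both statements for linearized networks with a Gaussian Jacobian. Our comparisons allow arbitrary algorithms built from forward and backward passes.

Consider $d$ weights, $O(d)$ outputs, any Lipschitz loss and any bounded constraint set. Whatever $o(d)$ training steps achieve, $K$ steps achieve up to an error $O(1/K)+o(1)$, and this rate is optimal. For $N{:}M$ constraints and separable losses, we determine the best limiting loss for every $K$ and show that soft-mask annealing reaches it to any accuracy. For a spectrum $i^{-a}$, sparsity preserves the scaling exponent and multiplies the parameter count by a constant $\rho$. Under 2:4 sparsity, $0.867/a\le\rho\le0.868$.

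## 1 Introduction

An $N{:}M$ mask keeps $N$ weights in every group of $M$. GPUs accelerate the 2:4 pattern, but finding a good mask is a nonconvex problem, and the strongest methods spend billions of tokens on it [3, 4].

Liu et al. [1] argue that most of this cost is avoidable. Their method, SparseForge, gradually hardens a Hessian-guided soft mask and nearly matches a baseline that uses eight times as many tokens. This leaves three questions. Can a short run always replace a long one? Could some other method beat annealing? How much of the dense model does the resulting mask retain?

We answer these questions when the network's Jacobian is Gaussian, as in the solvable model of neural scaling laws [10]. We restrict only the number of passes through the network. Between passes, an algorithm may be discontinuous and may use unlimited computation. Our contributions are:

- **Few steps match many (Theorem 1).** Every run of $o(d)$ steps can be compressed to $K$ steps at a cost of $O(1/K)+o(1)$. This needs no convexity or separability of the loss or constraints, and the rate is optimal.
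- **Annealing is optimal at every budget (Theorem 2).** A dimension-free variational formula gives the best $K$-step loss, and an annealing loop approaches it. Beating the infimum of this curve requires $\Omega(d)$ steps.
- **A scaling law for sparsity (Theorems 3 and 4).** For quadratic loss, an optimally annealed $N{:}M$ model is equivalent to a dense model with $\rho d$ weights, where $\rho$ does not depend on the target. For power laws with $a\downarrow1$, annealing matches even exhaustive search, and $\rho$ tends to one minus the pattern's mean squared error on Gaussian data.

## 2 Related Work

**Semi-structured sparsification.** SparseGPT [2] uses second-order compensation in the tradition of [5]. MaskLLM [3], CAST [4] and SparseForge [1] learn the mask during training. We borrow the picture of two interleaved tracks from [1]. Koyuncu [6] analyzes one-shot $N{:}M$ magnitude pruning. These works study particular methods, whereas we optimize over all methods with a given number of passes.

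**Scaling laws for compression.** Frantar et al. [7, 8] found empirically that sparsity acts as a multiplier on the parameter count. Panferov et al. [9] fitted this multiplier as a function of Gaussian mean squared error, motivated by a convergence bound for Adam. The dense law for random features is known [10], with extensions to low precision [11] and sparse activations [12]. We derive the multiplier for optimized weight masks.

**Optimization of random functions.** Building a solution from orthogonal or martingale increments is due to Subag [13] and Montanari [14]. Montanari and Zhou [15] developed this approach for Gaussian projections. Huang, Sellke and Sun [17], building on [16], characterized by stochastic control what Lipschitz algorithms achieve in spherical and Ising perceptron models. Our annealing schemes are discrete relatives of those controls. Their hardness result allows access to the whole matrix but requires stability. Ours limits the passes, needs no stability, and is exact for each number of steps. Earlier results on optimal first-order or matrix–vector methods treat estimation with a fixed number of iterations [18], linear regression [19], or rotation-invariant problems [20]. We know of no earlier compression theorem for arbitrary losses and constraints.

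## 3 Motivation

### 3.1 Retraining Scale Is a Number of Passes

Let $w\in\mathbb R^d$ be the pretrained weights. An update $x$ changes the $n$ outputs by $Gx$, where $G$ has independent $N(0,1/d)$ entries. Sparse recovery is the problem
$$
\text{minimize } F(Gx)\quad\text{over } x\in\mathcal C .
$$
The loss $F$, the feasible set $\mathcal C$ and $w$ are known and do not depend on $G$. Known linear maps on either side of $G$ can be absorbed into $F$ and $\mathcal C$.

In both $\mathbb R^d$ and $\mathbb R^n$, write $\langle u,v\rangle=u\cdot v/d$ and $|u|^2=\langle u,u\rangle$. Orthonormality refers to this product. The symbol $\|\cdot\|$ denotes the usual Euclidean or operator norm. A standard Gaussian vector has independent $N(0,1)$ coordinates.

At step $l$, a **$T$-step algorithm** chooses $u_l$ and receives $G^\top u_l$ (a backward pass). It then chooses $v_l$ and receives $Gv_l$ (a forward pass). Its output is $x=v_T\in\mathcal C$. The choices are arbitrary measurable, randomized functions of the past. This class includes straight-through estimators, Gumbel-softmax masks, top-$N$ reselection and Hutchinson Hessian estimates. An algorithm may append *dummy rows* to $G$ by drawing them itself; the loss ignores them.

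### 3.2 Insights behind Short Runs

**(I1) A long run can be told its coefficients in advance.** Up to a small error, a run couples weights to outputs through only $2T$ scalars. When $T=o(d)$, conditioning on their approximate values costs $o(d)$ entropy. This barely changes the Gaussian noise seen by the run.

**(I2) The two tracks can then run out of step.** Once these scalars are fixed, the weight side and the output side can be simulated separately. Delaying one side lets us merge many steps into one. The error is determined by how quickly the step sizes vary, so a smooth schedule keeps it small.

## 4 Methodology

We separate the two tracks in §4.1, define annealing in §4.2, and derive its Hessian-guided form in §4.3.

### 4.1 Each Pass Supplies Fresh Gaussian Noise

Suppose the $u_l$ are orthonormal, and the $v_l$ are orthogonal with $|v_l|\in\{0,1\}$. Let $P_l$ project onto the span of $v_1,\dots,v_l$, and let $R_l$ project onto the span of $u_1,\dots,u_l$. Using fresh private standard Gaussians $\xi_l,\zeta_l$, define the *innovations*
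$$
g_l=P_{l-1}^\perp G^\top u_l+P_{l-1}\xi_l,\qquad h_l=R_l^\perp Gv_l+R_l\zeta_l .
$$
If $v_l=0$, set $h_l=\zeta_l$. The next lemma is a form of Bolthausen's conditioning argument [21].

**Lemma 1.** *Each innovation is standard Gaussian and independent of everything seen or drawn before its pass. There is a $T\times T$ standard Gaussian matrix $\Xi$ such that every $x=\sum_lc_lv_l$, with $c_l=0$ when $v_l=0$, satisfies*
$$
Gx=\sum_lc_lh_l+\sum_l\langle g_l,x\rangle u_l-d^{-1/2}\sum_l(\Xi c)_lu_l. \tag{1}
$$

*Proof.* Let $P,R$ project onto the directions queried so far. By induction, conditionally on the past, $R^\perp GP^\perp$ has the law of $R^\perp G'P^\perp$ for an independent copy $G'$. Indeed, each pass reveals one row or column of this block in an orthonormal basis determined by the past. This gives the first claim.

For $j\le l$ we have $\langle u_j,Gv_l\rangle=\langle g_j,v_l\rangle$. Hence, if $v_l\ne0$,
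$$
Gv_l=h_l+\sum_{j\le l}\big(\langle g_j,v_l\rangle-\langle u_j,\zeta_l\rangle\big)u_j .
$$
Set $\Xi_{jl}=\sqrt d\,\langle u_j,\zeta_l\rangle$ for $j\le l$, and $\Xi_{jl}=\sqrt d\,\langle\xi_j,v_l\rangle=\sqrt d\,\langle g_j,v_l\rangle$ for $j>l$. These are coordinates of fresh Gaussians in previously chosen orthonormal directions, so they are independent standard Gaussians. Fill the columns with $v_l=0$ independently. Summing over $l$ gives (1). ∎

### 4.2 The Dual-track Annealing Loop

The **grouped setting** consists of the following assumptions, with $d\to\infty$ and $n/d\to\gamma\in(0,\infty)$.

- Each group of $M$ coordinates of $w+x$ must lie in a fixed nonempty closed set $\mathcal S\subset\mathbb R^M$. For $N{:}M$ sparsity, $\mathcal S$ consists of the vectors with at most $N$ nonzeros.
- The empirical law of the groups of $w$ converges to $\mu$ in the Wasserstein distance $W_2$.
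- The loss is $F(z)=d^{-1}\sum_i\ell(z_i,y_i)$. The row data $y_i$ lie in a fixed compact Euclidean set, and their empirical law converges to $\nu$.
- The function $\ell$ is nonnegative and satisfies
$$
|\ell(z,y)-\ell(z',y')|\le C(1+|z|+|z'|)|z-z'|+C(1+z^2)\|y-y'\| .
$$

**Definition.** An *annealing scheme of length $K$* consists of two tracks, which describe one group and one row.

The *mask track* has a filtration $(\mathcal F_k)_{k=0}^K$, an $\mathcal F_0$-measurable $W\sim\mu$, and a square-integrable $\mathcal F_K$-measurable $X\in\mathcal S$. It has $\mathcal F_k$-measurable variables $g_k\sim N(0,I_M)$ independent of $\mathcal F_{k-1}$. Put $X_0=W$ and, for $k\ge1$,
$$
X_k=\mathbb E[X\mid\mathcal F_k],\qquad s_k^2=\frac{\mathbb E\|X_k-X_{k-1}\|^2}{M},\qquad b_k=\frac{\mathbb E[g_k\cdot X]}{M}.
$$

The *loss track* has a filtration $(\mathcal G_k)_{k=0}^K$ and a $\mathcal G_0$-measurable $y\sim\nu$. It has $\mathcal G_k$-measurable variables $h_k\sim N(0,1)$ independent of $\mathcal G_{k-1}$. Its controls $U_k$ are $\mathcal G_{k-1}$-measurable, with $\gamma\,\mathbb EU_k^2\le1$ and $\mathbb E[U_{k+1}\mid\mathcal G_{k-1}]=0$ for $1\le k<K$.

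The *value* of the scheme is
$$
\gamma\,\mathbb E\,\ell(Y,y),\qquad Y=\sum_{k=1}^K(s_kh_k+b_kU_k).
$$
Let $\mathcal A_K$ be the infimum of the values. Idle steps are allowed, so $\mathcal A_K$ decreases to a limit $\mathcal A_\infty$.

The soft mask is $\mathbb E[\mathbf 1_{\operatorname{supp}X}\mid\mathcal F_k]$. It is a martingale in the $N{:}M$ polytope that ends at a hard mask.

**Algorithm 1: Dual-track annealing**

1. Draw independent samples from $\mu$, one per group, and from $\nu$, one per row. Match them to the groups of $w$ and to the $y_i$ at minimum total squared distance.
2. For $k=1,\dots,K$:
   - In each row, draw $U_k$ from its conditional law given that row's history. Add the entry $\sqrt{d(1-\gamma\mathbb EU_k^2)}$ in the $k$-th dummy row. Orthonormalize against earlier backward queries, make a backward pass, and extract $g_k$.
   - In each group, draw $X_k$ from its conditional law given that group's history, including its block of $g_k$.
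   - If $k<K$, orthonormalize $(X_k-X_{k-1})/s_k$ against earlier forward queries, make a forward pass, and extract $h_k$. Use the zero query if $s_k=0$.
3. Output $x=X_K-w$.

Apart from the passes and the initial matching, this takes $O(K^2(n+d))$ arithmetic operations and local draws. The local rules do not depend on $d$.

### 4.3 Hessian-Guided Updates and the Soft-to-Hard Gap

Let the row data be pairs $(\lambda,y)$ with curvature $\lambda>0$, and let $\ell=\lambda(z-y)^2$. For a standard Gaussian $h$ independent of $\lambda$, define
$$
\Phi(s,b)=\min_{\gamma\mathbb Ev^2\le b^2}\gamma\,\mathbb E\,\lambda(sh-v)^2 ,
$$
where $v$ ranges over random variables. Define $\Phi_0(b)$ in the same way with $y$ in place of $sh$. For $\kappa>0$ and real $e$,
$$
\min_v\,\big[\lambda(e-v)^2+\kappa v^2\big]=\frac{\lambda\kappa}{\lambda+\kappa}e^2,\qquad\text{attained at } v=\frac{\lambda e}{\lambda+\kappa}. \tag{2}
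$$
The minimizers for $\Phi$ and $\Phi_0$ therefore have this form. The multiplier $\kappa\in[0,\infty]$ is chosen to exhaust the budget, or is zero if the budget is slack.

**Proposition 2.** *For quadratic loss, with $b_{K+1}=0$, the best value of a scheme with a given mask track is*
$$
\Phi_0(b_1)+\sum_{k=1}^K\Phi(s_k,b_{k+1}). \tag{3}
$$

*Proof.* Write $Y-y=(b_1U_1-y)+\sum_k(s_kh_k+b_{k+1}U_{k+1})$. The first term and $\lambda$ are $\mathcal G_0$-measurable, and the other terms are martingale differences. The value is thus the sum of their $\gamma\lambda$-weighted second moments, which is at least (3). Equality holds for $b_1U_1=\lambda y/(\lambda+\kappa_0)$ and $b_{k+1}U_{k+1}=-\lambda s_kh_k/(\lambda+\kappa_k)$ with suitable $\kappa_k$. These controls are admissible. ∎

Each hardening step injects noise, and the next step cancels its high-curvature part. The last step has no successor and costs exactly $s_K^2\gamma\,\mathbb E\lambda$. In this model, that term is the soft-to-hard gap discussed in [1].

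## 5 Results

### 5.1 Few Steps Match Many

For a success probability $p\in(0,1]$, put
$$
\varepsilon^2=\frac{T\log\big(e(n+d)/T\big)+\log(1/p)}{d}.
$$

**Theorem 1.** *Let $\mathcal C\subset\{|x|\le1\}$ be Borel, and suppose $|F(z)-F(z')|\le|z-z'|$. Let $1\le K\le T\le\min(n,d)$ and $\varepsilon\le1$. If some $T$-step algorithm achieves $F(Gx)\le f$ with probability at least $p$, then some $K$-step algorithm achieves*
$$
\mathbb E\,F(Gx)\le f+C\Big(\frac1K+\varepsilon\Big),
$$
*where $C$ is universal. The order $1/K$ cannot be improved.*

The theorem covers block and transposable masks, frozen or quantized weights, and any Lipschitz network placed after $G$. When $n=O(d)$, it applies with $\varepsilon=o(1)$ to runs of $o(d)$ steps that succeed with probability only $e^{-o(d)}$. Appendix A proves the bound, and Appendix B.3 proves its optimality.

### 5.2 Comparison with All Methods at Equal Budget

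**Theorem 2.** *Assume the grouped setting.*

*(a) For any scheme of length $K$, Algorithm 1 takes $K$ steps and returns a feasible $x$. In probability, $|x|^2\to\sum_ks_k^2$ and $F(Gx)$ converges to the scheme's value.*

*(b) For all $R,\delta>0$ there is $c_0>0$ such that, for large $d$ and every $T\le c_0d$, every $T$-step algorithm satisfies*
$$
\mathbb P\big(|x|\le R,\ F(Gx)\le\mathcal A_T-\delta\big)\le e^{-c_0d}.
$$

Thus $K\mapsto\mathcal A_K$ is the exact accuracy–efficiency curve for bounded updates. The proof is in Appendix B.

### 5.3 Results Across Spectra

Now take quadratic loss and $N{:}M$ sparsity. We set $w=0$, so $x$ is the weight vector itself and dense pretraining counts as part of the algorithm. Let $\operatorname{Top}$ keep the $N$ entries of largest magnitude in each group. For $g\sim N(0,I_M)$, define
$$
\rho_G=\frac{\mathbb E\|\operatorname{Top}g\|^2}{M},\qquad
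\operatorname{df}(\kappa)=\gamma\,\mathbb E\frac{\lambda}{\lambda+\kappa},\qquad
L(\kappa)=\gamma\,\mathbb E\frac{\lambda\kappa y^2}{\lambda+\kappa}.
$$
The pattern's Gaussian mean squared error is $1-\rho_G$.

**Theorem 3.** *Let $\gamma>1$. There is $\kappa_*\in(0,\infty)$, depending only on $N,M,\gamma$ and the law of $\lambda$, such that $\mathcal A_\infty=L(\kappa_*)$ for every target. It satisfies*
$$
N/M\le\operatorname{df}(\kappa_*)\le\rho_G\le\gamma\,\mathbb E\log(1+\lambda/\kappa_*). \tag{4}
$$
*Define $\kappa_G$ by $\operatorname{df}(\kappa_G)=\rho_G$. For each $R$, with probability tending to one, every $N{:}M$ vector with $|x|\le R$ has loss at least $L(\kappa_G)-o(1)$.*

Taking $N=M$ and rescaling shows that a dense model with $\rho d\le d$ weights has loss $L(\kappa)$, where $\operatorname{df}(\kappa)=\rho$. The sparse model is therefore worth exactly $\operatorname{df}(\kappa_*)\,d$ dense weights, for all targets.

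For the power-law model, give $G$ infinitely many rows, fix $a>1$, and put
$$
\mathcal L(x)=\sum_{i\ge1}i^{-a}\big((Gx)_i-1\big)^2,\qquad
\mathcal L_d(\rho)=c_a^{\,a}(\rho d)^{1-a},\qquad c_a=\frac{\pi/a}{\sin(\pi/a)}.
$$

**Theorem 4.** *There is a constant $\rho=\rho(N,M,a)$ with*
$$
\max\{N/M,\ \rho_G/a\}\le\rho\le\rho_G
$$
*such that, for every $\delta>0$, each of the following holds with probability tending to one.*

1. *Some $o(d)$-step algorithm finds an $N{:}M$ vector with loss at most $(1+\delta)\mathcal L_d(\rho)$.*
2. *Any given $o(d)$-step algorithm has loss at least $(1-\delta)\mathcal L_d(\rho)$.*
3. *Every $N{:}M$ vector has loss at least $(1-\delta)\mathcal L_d(\rho_G)$.*

For $N=M$ this recovers the dense law, with $\rho=1$. A mask chosen independently of $G$ therefore has multiplier $N/M$, however long it is retrained. Table 1 uses the exponent $a-1=0.076$ reported in [25]. Appendices C and D contain the proofs.

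*Table 1: Parameter multipliers at $a=1.076$.*

| Pattern | Fixed mask, unlimited retraining | Annealing, at least | Any mask, at most ($\rho_G$) |
|---|---|---|---|
| 1:4 | 0.25 | 0.573 | $\frac14+\frac{2}{\pi\sqrt3}<0.618$ |
| 1:2 | 0.5 | 0.760 | $\frac12+\frac1\pi<0.819$ |
| 2:4 | 0.5 | 0.806 | $\frac12+\frac{2}{\pi\sqrt3}<0.868$ |

## 6 Conclusion

With a Gaussian Jacobian, a well-designed run of $K$ steps comes within $O(1/K)$ of every run of sublinear length. Under grouped constraints, soft-mask annealing traces the optimal trade-off at every budget. For power-law spectra it yields the multiplicative scaling law seen in experiments, with a multiplier controlled by the pattern's Gaussian mean squared error.

## Appendix A: Compressing a Long Run

We use two published facts.

- For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie between $\sqrt m-\sqrt k-t$ and $\sqrt m+\sqrt k+t$. Each bound fails with probability at most $e^{-t^2/2}$ [24].
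- The monotone map from an absolutely continuous law $Q$ on $\mathbb R$ to $N(0,1)$ has mean squared displacement at most $2\,\mathrm{KL}(Q\,\|\,N(0,1))$ [22].

### A.1 Fixing the Coefficients

**Lemma 3.** *Let $T\le\min(n,d)$, $\varepsilon\le1$ and $\eta=\sqrt{T/(n+d)}$. Let $\mathcal E$ be a Borel set of pairs $(x,z)$ with $|x|\le1$. Suppose a $T$-step algorithm has $\mathbb P((x,Gx)\in\mathcal E)\ge p$. Then there are deterministic $c\in[0,\infty)^T$ and $b\in(0,\infty)^T$, with $\|c\|\le1$ and $\|b\|\le C$, and a random list*
$$
u_1,g_1,v_1,h_1,\ \dots,\ u_T,g_T,v_T,h_T,\ (x,z)
$$
*with the following properties, where $x^\circ=\sum_lc_lv_l$.*

1. *The $u_l$ are orthonormal, and so are the $v_l$. Each $g_l$ and $h_l$ is standard Gaussian and independent of everything listed before it.*
2. *Almost surely, $(x,z)\in\mathcal E$ and $|x-x^\circ|\le\eta$.*
3. *Both $\mathbb E\sum_l(\langle g_l,x^\circ\rangle-b_l)^2$ and $\mathbb E\,|z-\sum_lc_lh_l-\sum_lb_lu_l|^2$ are at most $C\varepsilon^2$.*

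*Proof.* Fix a random seed with success probability at least $p$. Replace each query by its normalized component orthogonal to earlier queries on the same side. If that component is zero, use any new orthogonal unit vector. The original answers can be recovered linearly, and $x$ lies in the span of the $v_l$.

Each answer is determined by its innovation and the earlier answers. Hence the whole run, including $z=Gx$ and $\Xi$, is a function of the independent innovations.

Apply the singular value bound with $t^2=2\log(6/p)$. Outside an event of probability $p/2$,
$$
\|\Xi\|\le C\varepsilon\sqrt d,\qquad\|[g_1\cdots g_T]\|\le C\sqrt d,\qquad\|[h_1\cdots h_T]\|\le C\sqrt{n+d}.
$$
When these bounds hold and $(x,z)\in\mathcal E$, the vectors $(\langle v_l,x\rangle)_l$ and $(\langle g_l,x\rangle)_l$ have norms at most $1$ and $C$. Take $\eta$-nets of these two balls whose points have no zero coordinates. There are at most $(C/\eta)^{2T}$ pairs of net points.

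For some pair $(c,b)$, there is therefore an event $E$ of probability at least $(p/2)(\eta/C)^{2T}$ on which the bounds hold, $(x,z)\in\mathcal E$, and the two vectors are within $\eta$ of $c$ and $b$. On $E$, property 2 holds. By (1), the two quantities in property 3 are at most $C\varepsilon^2$ pointwise on $E$.

Condition on $E$. The innovations now have relative entropy $\log(1/\mathbb P(E))\le C\varepsilon^2d$ with respect to the Gaussian law. Go through their coordinates chronologically. Map each coordinate monotonically from its conditional law, given the earlier coordinates, to $N(0,1)$. Each resulting vector $\tilde g_l$ or $\tilde h_l$ is standard Gaussian and independent of the earlier history. Talagrand's inequality and the chain rule for relative entropy give
$$
\mathbb E\sum_l\big(|g_l-\tilde g_l|^2+|h_l-\tilde h_l|^2\big)\le C\varepsilon^2 .
$$
Replace $g_l,h_l$ by $\tilde g_l,\tilde h_l$ in the list, leaving the other entries unchanged. Property 3 survives by Cauchy–Schwarz, since $|x^\circ|=\|c\|\le1$. Finally, flip the signs of pairs $(u_l,g_l)$ and $(v_l,h_l)$ to make $b$ and $c$ positive. ∎

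### A.2 Proof of the Bound in Theorem 1

Apply Lemma 3 with $\mathcal E=\mathcal C\times\{F\le f\}$.

**The schedule.** Put $\beta_l=\sum_{j\le l}b_j^2$ and $\beta=\beta_T$. For $0\le k\le K+1$, let
$$
\alpha_k=\sqrt{\frac{2\beta}{K+1}}\,\sin\frac{\pi k}{K+1},\qquad t_k=\sum_{j\le k}\alpha_j^2 .
$$
Then $t_K=\beta$ and
$$
\sum_{k=1}^{K+1}(\alpha_k-\alpha_{k-1})^2=2\beta\Big(1-\cos\frac\pi{K+1}\Big)\le\frac{C}{K^2}. \tag{5}
$$
In $L^2[0,\beta]$, let $e_l$ and $f_k$ be the normalized indicators of $(\beta_{l-1},\beta_l]$ and $(t_{k-1},t_k]$. Both families are orthonormal, and $\sum_lb_le_l=\sum_{k\le K}\alpha_kf_k=1$.

**The mask list.** Using independent Brownian bridges, construct a Brownian motion $B$ in $\mathbb R^d$ with $\int e_l\,dB=g_l$. Put $\bar g_k=\int f_k\,dB$. Let $I_k=\{l:t_{k-1}<\beta_l\le t_k\}$ and $s_k^2=\sum_{l\in I_k}c_l^2$. Define
$$
\bar v_k=s_k^{-1}\sum_{l\in I_k}c_lv_l,\qquad\bar h_k=s_k^{-1}\sum_{l\in I_k}c_lh_l .
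$$
If $s_k=0$, let $\bar v_k=0$ and let $\bar h_k$ be a fresh Gaussian. Then $x^\circ=\sum_ks_k\bar v_k$.

The mask list is $\bar g_1,\bar v_1,\dots,\bar g_K,\bar v_K,x$. Each $\bar g_k$ is standard Gaussian and independent of its predecessors. Indeed, these involve only $B$ up to time $t_{k-1}$ and the $v_l$ with $\beta_l\le t_{k-1}$.

We can write $\bar g_k$ as $\sum_l(f_k,e_l)g_l$ plus a bridge term. The bridge term is independent of $x^\circ$ and has independent centered coordinates of variance at most one. The matrix $((f_k,e_l))_{k,l}$ is a contraction taking $b$ to $\alpha$. Hence
$$
\mathbb E\sum_{k\le K}\big(\langle\bar g_k,x^\circ\rangle-\alpha_k\big)^2\le C\varepsilon^2+K/d\le C'\varepsilon^2. \tag{6}
$$

**The loss list.** Add $K+1$ dummy coordinates to $\mathbb R^n$. Define an isometry $\Psi$ on the span of all $e_l$ and $f_k$. It sends $e_l$ to $u_l$, and sends the orthogonal complement of the $e_l$ into the first $K$ dummy coordinates by a fixed isometry. Let $\bar u_1$ be the unit vector in the last dummy coordinate, and put $\bar u_{k+1}=\Psi f_k$. These $K+1$ vectors are orthonormal. By property 3,
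$$
\mathbb E\,\Big|z-\sum_{k\le K}s_k\bar h_k-\sum_{k\le K}\alpha_k\bar u_{k+1}\Big|^2\le C\varepsilon^2. \tag{7}
$$

The loss list is $\bar u_1,\bar h_1,\dots,\bar u_K,\bar h_K,\bar u_{K+1},z$. Each $\bar h_k$ is standard Gaussian and independent of its predecessors. To see this, let $l'$ be the first index with $\beta_{l'}>t_{k-1}$. The predecessors involve only the $u_l$ with $l\le l'$ and the $h_l$ with $l<l'$. The vector $\bar h_k$ involves only the $h_l$ with $l\ge l'$.

**The short run.** Append $K+1$ dummy rows to $G$. At step $k$, do the following.

1. Draw $\bar u_k$ from its conditional law given the earlier loss list, and query it.
2. Enter the resulting innovation in the mask list as $\bar g_k$.
3. Draw $\bar v_k$ from its conditional law given the earlier mask list, and query it.
4. Enter the first $n$ coordinates of the resulting innovation in the loss list as $\bar h_k$.

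At the end, complete each list from its conditional law and output $x$. The output does not use the last forward answer. That query is needed only for the analysis, and the actual algorithm replaces it by $x$.

By Lemma 1 and the independence statements above, each list has the law constructed for it. Thus $x\in\mathcal C$, $|x-x^\circ|\le\eta$ and $F(z)\le f$. Bounds (6) and (7) also hold, since each concerns only one list.

On the first $n$ rows, (1) and (6) give $Gx^\circ=\sum_ks_k\bar h_k+\sum_k\alpha_k\bar u_k$ up to root mean square error $C\varepsilon$. Here we used $\mathbb E\|\Xi s\|^2\le K$. By (5), replacing each $\bar u_k$ by $\bar u_{k+1}$ changes this vector by at most $C/K$. So (7) gives
$$
\mathbb E|Gx^\circ-z|\le C(1/K+\varepsilon).
$$
Finally, $\mathbb E|G(x-x^\circ)|\le\eta\,\mathbb E\|G\|\le C\varepsilon$. The Lipschitz bound on $F$ completes the proof. ∎

## Appendix B: The Exact Trade-off

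### B.1 Proof of Theorem 2(a)

The initial matchings are independent of $G$, whose law is invariant under permutations of groups and rows. We may therefore index groups and rows by their independent samples. Both matchings have mean squared cost tending to zero in probability.

The innovations are exactly Gaussian and independent of the past. So the group histories are independent copies of the mask track, and the row histories are independent copies of the loss track.

By the law of large numbers, the Gram matrices of the nonzero queries before orthonormalization tend to the identity. Orthonormalization thus changes each query by $o(1)$. Likewise $\langle g_k,x\rangle\to b_k$ and $|x|^2\to\sum_ks_k^2$.

For the analysis, also make the forward query for $k=K$. Then $|x-\sum_ks_kv_k|\to0$. Since $\|G\|=O(1)$ with high probability, (1) gives $|Gx-(Y_i)_{i\le n}|\to0$, where the $Y_i$ are the rows' independent copies of $Y$. The continuity assumption on $\ell$, uniform integrability of the $Y_i^2$, and the law of large numbers give the claim. ∎

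### B.2 Proof of Theorem 2(b)

If the claim fails, then along a subsequence some algorithms with $T=o(d)$ realize the stated event with probability $e^{-o(d)}$. Rescale by $R$ and apply Lemma 3, with $\varepsilon=o(1)$. We construct a scheme of length $T$ with value at most $\mathbb EF(z)+o(1)$. This contradicts $F(z)\le\mathcal A_T-\delta$.

**One group.** Choose a uniform group $J$ and put $X=(w+x)_J$. Independently of the list, couple $w_J$ with $W\sim\mu$ so that $\mathbb E\|W-w_J\|^2\to0$. Let $\mathcal F_0=\sigma(J,W)$. For $1\le l<T$, let $\mathcal F_l$ also contain the list through $v_l$, and let $\mathcal F_T$ contain the whole list. From now on $g_l$ and $v_l$ denote their $J$-th blocks. Each family is orthonormal for the product $\mathbb E[u\cdot v]/M$.

Redefine $b_l=\mathbb E[g_l\cdot X]/M$. For $l<T$, redefine $c_l=\mathbb E[v_l\cdot(X-W)]/M$, and choose $c_T\ge0$ so that $\|c\|^2=\mathbb E\|X-W\|^2/M$. By Lemma 3 and Bessel's inequality, both vectors change by $o(1)$ in Euclidean norm. For $c_T$, note that its new value is the distance from $X-W$ to the span of $v_1,\dots,v_{T-1}$.

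**One row.** Choose a uniform row $I$. Independently of the list, couple $y_I$ with $y\sim\nu$ so that $\|y-y_I\|=o(1)$ uniformly on an event $\Gamma\in\sigma(I,y)$ of probability $1-o(1)$. Let $\mathcal G_l$ be generated by $I,y$ and the list through $u_{l+1}$, with $\mathcal G_T$ containing the whole list. Let $h_l$ now denote its $I$-th coordinate, and put
$$
Z=\sqrt{n/(\gamma d)}\,\sum_lb_l(u_l)_I .
$$
Then $\gamma\,\mathbb EZ^2=\|b\|^2$, and
$$
z_I=\sum_lc_lh_l+Z+o(1)\quad\text{in }L^2. \tag{8}
$$

**Four clocks.** Use independent bridges to interpolate the partial sums of the $g_l$ and of the $h_l$ by Brownian motions $B$ and $B'$ on $[0,T]$. Let $\mathcal F_t$ be generated by $\mathcal F_{\lfloor t\rfloor}$ and $B$ up to time $t$. Define $\mathcal G_t$ likewise with $B'$. Each motion is Brownian for its filtration. Define the nondecreasing functions
$$
\beta(t)=\int_0^tb_{\lceil r\rceil}^2\,dr,\qquad\bar\beta(t)=\gamma\,\mathbb E\big(\mathbb E[Z\mid\mathcal G_t]\big)^2,
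$$
$$
q(t)=\int_0^tc_{\lceil r\rceil}^2\,dr,\qquad\bar q(t)=\mathbb E\big\|\mathbb E[X\mid\mathcal F_t]-W\big\|^2/M .
$$
The functions $\beta,q$ are continuous, $\bar\beta\le\beta(T)$, and $\bar q\le q(T)$. Bessel's inequality gives
$$
\bar\beta(l-1)\ge\beta(l),\qquad\bar q(l)\ge q(l)\qquad(l=1,\dots,T). \tag{9}
$$

**Synchronizing the tracks.** Starting from $t_0=\tau_0=0$, set
$$
t_k=\max\{t:\beta(t)=\bar\beta(\tau_{k-1})\},\qquad\tau_k=\max\{t:q(t)=\bar q(t_k)\}.
$$
Both sequences are nondecreasing. By (9) and induction, $t_k,\tau_k\ge k$, so $t_T=\tau_T=T$.

Use the filtrations $\mathcal F_{t_k}$ and $\mathcal G_{\tau_k}$. Let $g'_k$ and $h'_k$ be the integrals
$$
\int_{t_{k-1}}^{t_k}b_{\lceil r\rceil}\,dB_r\qquad\text{and}\qquad\int_{\tau_{k-1}}^{\tau_k}c_{\lceil r\rceil}\,dB'_r,
$$
normalized to be standard Gaussian. If a variance is zero, adjoin a fresh Gaussian instead. The bridges are independent of $X$, so this mask track has coefficients
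$$
b_k'=\sqrt{\beta(t_k)-\beta(t_{k-1})},\qquad s_k'=\sqrt{q(\tau_k)-q(\tau_{k-1})} .
$$
In particular, $\sum_ks_k'h_k'=\sum_lc_lh_l$.

Put $Z_0=0$ and $Z_k=\mathbb E[Z\mid\mathcal G_{\tau_{k-1}}]$. Then $\gamma\,\mathbb E(Z_k-Z_{k-1})^2=b_k'^2$. Also $Z_T=Z$, because $Z$ is $\mathcal G_{T-1}$-measurable. The controls $U_k=\mathbf 1_\Gamma(Z_k-Z_{k-1})/b'_k$, taken to be zero when $b_k'=0$, are therefore admissible. They give
$$
Y=\sum_lc_lh_l+\mathbf 1_\Gamma Z .
$$

The Gaussian sum is independent of $\Gamma$ and has bounded variance, so $\Gamma^c$ contributes $o(1)$ to the value. On $\Gamma$, use (8), the continuity assumption and $\ell\ge0$. The value is at most $\gamma\,\mathbb E\ell(z_I,y_I)+o(1)=\mathbb EF(z)+o(1)$, as required. ∎

### B.3 The Rate $1/K$ Is Optimal

Take $n=d$, $\mathcal C=\{|x|=1\}$ and $F(z)=|z|$. Fix $K$, and suppose a $K$-step algorithm achieves $|Gx|\le f$ with probability bounded away from zero. Apply B.2 with $M=1$, $\mathcal S=\mathbb R$, $w=0$ and $\ell=z^2$. It gives a scheme with $\sum_ks_k^2=1$ and value at most $f^2+o(1)$.

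Here $\Phi(s,b)=(s-|b|)_+^2$, and $|b_k|\le s_k$ by Cauchy–Schwarz. With $s_{K+1}=0$, Proposition 2 gives
$$
f^2+o(1)\ge\sum_{k=1}^K(s_k-s_{k+1})_+^2\ge\frac{\max_ks_k^2}{K}\ge\frac1{K^2}.
$$

Conversely, take $X=\sum_{k\le T}s_kg_k$ with $s_k\propto T+1-k$ and $\sum_ks_k^2=1$. Its value in (3) is at most $3/T^2$. Normalizing the output of Algorithm 1 gives $|Gx|\le\sqrt3/T+o(1)$. For $T=4K$ and large $d$, the gap between $K$ and $T$ steps thus exceeds $1/(2K)$, while $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 3

**The equivalent ridge.** Let $\kappa_*$ be the infimum of $\sum_{k=1}^K\Phi(s_k,b_{k+1})$ over mask tracks of all lengths with $b_1=1$. It does not involve the target. The set $\mathcal S$ is invariant under scaling, and the sum is homogeneous of degree two in $X$. By (3) and (2),
$$
\mathcal A_\infty=\inf_b\big[\Phi_0(b)+\kappa_*b^2\big]=L(\kappa_*).
$$
To bound $\kappa_*$ we may take $y=1$, for which $L$ is strictly increasing.

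**A fixed mask.** Put $\theta=N/M$ and choose $\kappa$ with $\operatorname{df}(\kappa)=\theta$. Let $r^2=\theta^{-1}\gamma\,\mathbb E[\lambda^2/(\lambda+\kappa)^2]<1$. Let $\Pi$ project onto $N$ fixed coordinates, and take $X=\theta^{-1}\sum_{k\le K}r^{k-1}\Pi g_k$. Then $b_k=r^{k-1}$ and $s_k^2=b_k^2/\theta$.

For $k<K$, the minimizer in (2) uses exactly the budget $b_{k+1}^2$, so $\Phi(s_k,b_{k+1})=\kappa(b_k^2-b_{k+1}^2)$. These terms telescope, and $\Phi(s_K,0)\to0$ as $K\to\infty$. Thus $\kappa_*\le\kappa$, which is the first inequality in (4).

**All masks.** We use Gordon's comparison in the form of [23]. For compact sets of $x$ and $u$, a continuous $\psi$, and independent standard Gaussians $g,h$,
$$
\mathbb P\Big(\min_x\max_u\,[\langle u,Gx\rangle+\psi(x,u)]<t\Big)\le2\,\mathbb P\Big(\min_x\max_u\,\big[|x|\langle h,u\rangle-|u|\langle g,x\rangle+\psi(x,u)\big]\le t\Big).
$$
With $H=\operatorname{diag}(\lambda_i)$, the loss is $\max_u[2\langle u,Gx-y\rangle-\langle u,H^{-1}u\rangle]$. Restricting $u$ to a large ball only lowers it. Uniformly over feasible $x$,
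$$
\langle g,x\rangle\le|\operatorname{Top}g|\,|x|=(\sqrt{\rho_G}+o(1))|x| .
$$
Also $2|u|\sqrt{\rho_G}\,|x|\le|u|^2/\kappa_G+\kappa_G\rho_G|x|^2$. Choose $u=(H^{-1}+\kappa_G^{-1})^{-1}(|x|h-y)$, which lies in the ball with high probability. Uniformly over $|x|\le R$, the comparison objective for the loss is then at least
$$
L(\kappa_G)+\kappa_G|x|^2\big(\operatorname{df}(\kappa_G)-\rho_G\big)-o(1)=L(\kappa_G)-o(1).
$$
This proves the last assertion of the theorem. With Theorem 2(a), it gives $\kappa_*\ge\kappa_G>0$, which is the second inequality in (4).

**A sequential algorithm.** For $\sigma\ge0$, put $V_\sigma(e)=\langle e,(H^{-1}+\sigma)^{-1}e\rangle$ and $m(\sigma)=\gamma\,\mathbb E[\lambda/(1+\sigma\lambda)]$. Completing the square gives
$$
\min_v\big[V_\sigma(e-v)+|v|^2/\delta\big]=V_{\sigma+\delta}(e). \tag{10}
$$
Split the groups into a fixed number $J$ of asymptotically equal blocks. Define $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j+\rho_G/(Jm(\sigma_j))$. Process the blocks in the order $j=J-1,\dots,0$, starting from the residual $e=y$.

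At block $j$, let $v$ minimize (10) for $\sigma=\sigma_j$ and $\delta=\sigma_{j+1}-\sigma_j$. Give the block the weights
$$
x_j=(J/\rho_G)\operatorname{Top}(G_j^\top v),
$$
where $G_j$ consists of its columns. These columns have not influenced any earlier choice. Decomposing them along $v$ and its orthogonal complement gives
$$
G_jx_j=v+\sqrt{J/\rho_G}\,|v|\,h+o(1)
$$
with a fresh standard Gaussian $h$. The new residual $e'=e-G_jx_j$ therefore satisfies
$$
V_{\sigma_j}(e')=V_{\sigma_j}(e-v)+\frac{Jm(\sigma_j)}{\rho_G}|v|^2+o(1)=V_{\sigma_{j+1}}(e)+o(1).
$$
Since $V_0$ is the loss, the final loss is $V_{\sigma_J}(y)+o(1)=L(1/\sigma_J)+o(1)$. The algorithm uses $J$ steps, and its output has bounded norm with high probability. Theorem 2(b) gives $\kappa_*\le1/\sigma_J$.

The recursion is Euler's method for $\sigma'=\rho_G/m(\sigma)$, whose right side is smooth and grows at most linearly. As $J\to\infty$, $\sigma_J$ converges to the solution of
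$$
\rho_G=\int_0^\sigma m=\gamma\,\mathbb E\log(1+\sigma\lambda).
$$
This gives the third inequality in (4). ∎

## Appendix D: Proof of Theorem 4

**The multiplier.** The scaled loss $d^{a-1}\mathcal L$ is the quadratic loss with $\lambda_i=(i/d)^{-a}$ and $y_i=1$. For $\Lambda\ge4$, truncate it by keeping the rows $i\le\Lambda d$ and capping $\lambda_i$ at $\Lambda$. Theorem 3 gives a ridge $\kappa_\Lambda$ and an optimal value $\mathcal A^\Lambda=\kappa_\Lambda\operatorname{df}_\Lambda(\kappa_\Lambda)$. By Theorem 2, $\mathcal A^\Lambda$ is nondecreasing in $\Lambda$, since the losses increase and missing rows can be simulated.

Locally uniformly in $\kappa>0$,
$$
\operatorname{df}_\Lambda(\kappa)\uparrow\int_0^\infty\frac{dt}{1+\kappa t^a}=c_a\kappa^{-1/a}.
$$
By (4), the $\kappa_\Lambda$ stay in a compact subset of $(0,\infty)$. The values $\mathcal A^\Lambda$ converge and $c_a\kappa^{1-1/a}$ is strictly increasing, so $\kappa_\Lambda$ converges to some $\kappa$. Put $\rho=c_a\kappa^{-1/a}$. Then
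$$
\mathcal A^\Lambda\uparrow\kappa\rho=c_a^{\,a}\rho^{1-a}.
$$
Integration by parts gives $\int_0^\infty\log(1+t^{-a}/\kappa)\,dt=a\rho$. Passing to the limit in (4) yields $N/M\le\rho\le\rho_G\le a\rho$.

**Lower bounds.** With high probability, the first $4d$ rows of $G$ have least singular value at least $1/2$. Their curvatures are at least $4^{-a}$. A bounded scaled loss, full or truncated, therefore forces $|x|\le R$ for a constant $R$ independent of $\Lambda$. The full loss dominates every truncation. Statements 2 and 3 follow from Theorem 2(b) and the last assertion of Theorem 3 by letting $\Lambda\to\infty$.

**Upper bound.** Reserve a fraction $\eta\le1/2$ of the groups, and let $d'=(1-\eta)d$. On the other $d'$ columns, run a scheme within $1/\Lambda$ of optimal for their truncated problem. Ignore the reserved columns during this run. Since $\mathcal S$ is a cone, the change in the normalization of $G$ is immaterial. The resulting truncated loss, scaled by $d^{a-1}$, is at most $(1-\eta)^{1-a}(\kappa\rho+1/\Lambda)+o(1)$. It remains to undo the two truncations.

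The rows $i>\Lambda d'$ were not used, and the output has bounded norm. Their conditional expected contribution is $O(\Lambda^{1-a})$.

The cap affects the first $n_0=\lfloor\Lambda^{-1/a}d'\rfloor$ rows. Their residual $e$ satisfies $|e|^2=O(1/\Lambda)$. Fix any $N{:}M$ mask on the reserved groups, and read these rows with $n_0$ backward passes. For $\Lambda$ large in terms of $\eta$, the resulting $n_0\times\eta dN/M$ submatrix has least singular value at least $\frac12\sqrt{\eta N/M}$ with high probability. So its minimum-norm solution $\Delta$ cancels $e$ exactly and has $|\Delta|^2=O(1/(\eta\Lambda))$.

The vector $\Delta$ is independent of the remaining rows of the reserved columns. The perturbation it causes on those rows has conditional expected weighted square
$$
|\Delta|^2\cdot\frac1d\sum_{i>n_0}(i/d)^{-a}=O(\Lambda^{-1/a}/\eta).
$$
By the Markov and triangle inequalities, the full scaled loss is at most $(1-\eta)^{1-a}\kappa\rho$ plus an error that vanishes in probability as $d\to\infty$ and then $\Lambda\to\infty$. The number of steps is $n_0+O_\Lambda(1)$. Letting $\eta\to0$ and $\Lambda\to\infty$ along a sufficiently slow diagonal proves statement 1. ∎

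## Appendix E: Discussion and Limitations

**What the results explain.** In this model, careful mask optimization can substitute for long retraining, as Liu et al. [1] proposed. Curvature-weighted updates and the cost of abrupt hardening both follow from the variational problem. We prove optimality of the family of annealing schemes, and make no such claim for the particular update rule of SparseForge.

**Limitations.** The Jacobian is fixed and Gaussian, so feature learning is outside the model. We count passes and do not model sampling error from finitely many tokens. The short run in Theorem 1 may need heavy computation between passes, although Algorithm 1 does not. Methods that read the full Hessian are covered only by the bounds on all masks in Theorems 3 and 4. Finally, $\rho$ is characterized variationally and bounded explicitly, but we have no closed form for it and do not determine whether exhaustive search exceeds it at a fixed $a>1$.
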